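\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cw}{\mathsf{c}}

\begin{document}

\title{Occam's Razor Fails under Reversible Markovian Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Occam learner predicts with the first hypothesis in a fixed list that fits all past data. If the target is the $N$th hypothesis and the data are independent, its error rate is small after $O(\log N)$ observations. Aldous and Vazirani studied this learner on data generated by a random walk. They proved a square-root mistake bound for monotone lists, with no mixing assumption, which left the case of general lists open. This paper settles that case in the negative. For every large $T$, we construct an undirected graph and a list, both of size polynomial in $T$, on which the learner errs at an expected $99\%$ of the first $T$ steps of the stationary simple random walk. Its worst-case learning time under reversible drift is therefore $N^{\Theta(1)}$, exponential in the description length of the target. Using mutual information, we also prove that the learner makes $O(\tau\log^2N\log^2T)$ expected mistakes for every list and every chain with uniform mixing time $\tau$. The construction shows that the linear dependence on $\tau$ is optimal up to logarithmic factors.
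\end{abstract}

\begin{IEEEkeywords}
Occam's razor, distribution drift, reversible Markov chains, mistake bounds, information theory.
\end{IEEEkeywords}

\section{Introduction}
Occam's razor is the learning rule that keeps the simplest hypothesis consistent with the data and replaces it only after a mistake. Its classical justification assumes independent samples: a consistent hypothesis with a short description predicts well~\cite{blumer}.

In a data stream, the source of the samples moves over time. Peng \textit{et al.}~\cite{peng} model such drift in federated learning as a Markov chain. They evaluate a freshly retrained model on the \emph{next} state of the chain in steady state, and bound its error by mutual information and Kullback--Leibler (KL) divergence. They also show that the pattern of the drift matters. We study an older Markovian problem that they do not consider.

Aldous and Vazirani~\cite{av} let the examples follow a random walk on an undirected graph, that is, a reversible Markov chain. The graph may be exponentially large, and the walk need not mix. For lists satisfying a monotonicity condition, they bounded the expected number of mistakes of the Occam learner in $T$ steps by $O(\sqrt T\log(1/\pi(x)))$, where $\pi(x)$ is the stationary probability of the starting state. Their theorem does not cover general lists, and to our knowledge this case has remained open. We put it in a weak quantitative form; the wording is ours. Let $N$ be the position of the target in the list and $\pi_{\min}$ the least stationary probability.

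\begin{question}[Reversible Drift]\label{q:rev}
Are there constants $\alpha<1$ and $\beta$ such that, for every reversible chain and every list, the Occam learner makes $O\big(T^{\alpha}\log^{\beta}(N/\pi_{\min})\big)$ expected mistakes in $T$ steps?
\end{question}
A counterexample must overcome two obstacles. The hypothesis depends only on the \emph{set} of visited states, and a reversible walk has no preferred direction along which a list could anticipate it. We show that, on a suitable graph, $O(\log T)$ adaptive group tests on the visited set nevertheless locate the walker. We then build a list that forces the learner to carry out these tests.

\begin{question}[Performance Bound]\label{q:bound}
Which property of the drift guarantees few mistakes for every list, and how many mistakes does it allow?
\end{question}
Mixing is the natural candidate. However, the usual blocking argument needs a gap between the training data and the test point, and here there is none. Each mistake produces a new hypothesis that is correlated with the next example, so one mistake can cause another. We must bound the length of such bursts.

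Our contributions are the following.
\begin{itemize}
\item \textit{Performance Bound}: For every list and every chain with uniform mixing time $\tau$, the expected number of mistakes is $O(\tau\log^2N\log^2T)$ (Theorem~\ref{thm:upper}).
\item \textit{Exponential Lower Bound}: The answer to Question~\ref{q:rev} is no. With $N$ and $1/\pi_{\min}$ polynomial in $T$, the mistake rate over $T$ steps can be arbitrarily close to one (Theorem~\ref{thm:lower}). This is the main result.
\item \textit{Tradeoff between Mixing and Mistakes}: For lists of sufficiently large polynomial length, the worst-case number of mistakes is $\min\{T,\tau\}$ up to logarithmic factors, with or without reversibility (Theorem~\ref{thm:tradeoff}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, which Section~\ref{sec:tradeoff} combines. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

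\section{Related Work}\label{sec:related}
\subsection{Occam Learners on Independent and Arbitrary Data}
Selecting the first consistent hypothesis is Gold's identification by enumeration~\cite{gold}. Blumer \textit{et al.}~\cite{blumer} gave the guarantee for independent data. On an arbitrary sequence the rule can make $N-1$ mistakes. Other rules do better: majority voting makes at most $\log_2N$ mistakes~\cite{littlestone}, and a random consistent hypothesis makes $O(\log N)$ in expectation on any fixed sequence~\cite{maass}. Question~\ref{q:rev} thus concerns the razor itself, with a fixed order of simplicity, and so does our lower bound.

\subsection{Learning from Markovian Data}
The closest work is~\cite{av}. Gamarnik~\cite{gamarnik} obtained sample bounds for Markov chains in terms of the spectral gap and the number of states. Yu~\cite{yu} developed blocking for empirical processes of mixing sequences. However, these results concern error under the stationary distribution rather than at the next observation. Bartlett \textit{et al.}~\cite{bfh} and Kanade and Mossel~\cite{km} designed learners for particular walks. Dawid and Tewari~\cite{dt} analyzed empirical risk minimization under general processes, evaluating the final hypothesis on the conditional distributions along the observed path. Block \textit{et al.}~\cite{brs} did bound its sequential prediction error, assuming that every \emph{one-step} conditional distribution has bounded density with respect to a common measure. Theorem~\ref{thm:upper} places a density condition only on the $\tau$-step distributions.

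\section{System Model}\label{sec:model}
We first describe the drift and the learner, and then define the performance metric.

\subsection{Occam Learner under Markovian Drift}
Let $X_1,X_2,\dots$ be an irreducible Markov chain on a finite set $V$, with kernel $P$ and stationary distribution $\pi$. It is \emph{reversible} if $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$. For an aperiodic chain, the \emph{uniform mixing time} $\tau$ is the least $s\ge1$ such that
\begin{equation}\label{eq:mix}
\tfrac12\pi(y)\le P^s(x,y)\le\tfrac32\pi(y)\qquad\text{for all }x,y\in V.
\end{equation}
By averaging, \eqref{eq:mix} then holds for every $s\ge\tau$.

A \emph{list} is a sequence of hypotheses $f_1,\dots,f_N:V\to\{0,1\}$, and the labels are given by the target $f_N$. Hypotheses after the target would never be selected, so we omit them. Define
\[
A_j=\{x:f_j(x)\ne f_N(x)\},\qquad J(S)=\min\{j:A_j\cap S=\emptyset\}\quad(S\subseteq V).
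\]
Let $S_t=\{X_1,\dots,X_t\}$ and $J_t=J(S_t)$, with $J_0=1$. At time $t$ the \emph{Occam learner} predicts $f_{J_{t-1}}(X_t)$ and then sees the label. The sequence $J_t$ is nondecreasing, and
\begin{equation}\label{eq:change}
\text{a mistake occurs at time }t\iff J_t\ne J_{t-1}.
\end{equation}

\subsection{Performance Metric}
Let $M_T$ be the number of mistakes up to time $T$. The following is the analogue for this learner of the steady-state metric in~\cite{peng}.

\begin{definition}[Stationary Mistake Probability]
For the chain started from $\pi$, let $\overline G_t=\Prob_\pi(X_t\in A_{J_{t-1}})$. Thus $\E_\pi M_T=\sum_{t\le T}\overline G_t$.
\end{definition}

Our lower bound is proved for the stationary start, and hence holds for some fixed starting state. Our upper bound holds for every start.

\section{Bounding the Mistake Probability via Mutual Information}\label{sec:upper}
In this section we answer Question~\ref{q:bound} and then examine specific drift patterns.

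\subsection{Upper Bound on the Mistake Probability}
We start from a bound of a standard type. It uses the change of measure of~\cite{xr}, which is also the basis of the analysis in~\cite{peng}.

\begin{lemma}[Information Bound]\label{lem:info}
Let $\xi=(\xi_1,\dots,\xi_n)$ take finitely many values. For $j\le N$, let $H_i(j)$ be an event determined by $\xi_1,\dots,\xi_i$, and put $r_i(j)=\Prob(H_i(j)\mid\xi_1,\dots,\xi_{i-1})$. Let $K\in\{1,\dots,N\}$ be a random index such that none of $H_1(K),\dots,H_n(K)$ occurs. Then $\Lambda=\sum_{i\le n}r_i(K)$ satisfies
\[
\E\Lambda\le I(K;\xi)\le\ln N,\qquad \Prob(\Lambda>x)\le Ne^{-x}.
\]
\end{lemma}

Lemma~\ref{lem:info} controls the risk of the selected hypothesis under \emph{past} conditional distributions. In~\cite{peng}, the passage to the next distribution costs a KL divergence. For a walk on a graph this divergence is typically infinite. We replace it by a comparison of two independent continuations of the same past. If both continuations change hypothesis at the same time, then the earlier of their two discarded hypotheses has been refuted by both. Refutation by an independent continuation is an event that Lemma~\ref{lem:info} does control.

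\begin{theorem}[Upper Bound]\label{thm:upper}
There is a universal constant $C$ such that, for every chain with uniform mixing time $\tau$, every initial distribution, and every list with $N\ge2$,
\[
\Prob(\text{mistake at time }t)\le C\,\frac{\tau\ln^2N}{t}\,\ln\Big(2+\frac t\tau\Big),
\qquad
\E M_T\le C\tau\ln^2N\,\ln^2\Big(2+\frac T\tau\Big).
\]
\end{theorem}

Lemma~\ref{lem:info} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}. For a reversible chain with absolute spectral gap $\gamma$, one has $|P^s(x,y)/\pi(y)-1|\le e^{-\gamma s}/\pi_{\min}$~\cite[Ch.~12]{lp}, so
\begin{equation}\label{eq:gap}
\tau\le\big\lceil\gamma^{-1}\ln(2/\pi_{\min})\big\rceil .
\end{equation}
Question~\ref{q:rev} therefore has a positive answer on expanders, and whenever $1/\gamma$ is polynomial in $\log(1/\pi_{\min})$.

\subsection{Case Studies: Three Drift Patterns}
The three patterns of~\cite{peng}, with one example at each state, give elementary benchmarks.
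\begin{enumerate}
\item \textit{Random pattern.} The states are independent. Lemma~\ref{lem:info} with $r_i(j)=\pi(A_j)$ gives the classical bound $\overline G_{t+1}\le(\ln N)/t$.
\item \textit{Gradual pattern.} The chain is the symmetric walk on a cycle. Mistakes occur only at new states, so $\E M_T=O(\sqrt T)$ for every list.
\item \textit{Periodic pattern.} The chain rotates through $1,\dots,N-1$, starting at $1$. With $A_j=\{j\}$ for $j<N$, the first $N-1$ predictions are all wrong.
\end{enumerate}
The first two chains are reversible. The third defeats the learner through its direction of motion, which suggests that reversibility might suffice. The next section shows that it does not.

\section{An Exponential Lower Bound under Reversible Drift}\label{sec:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that the following holds for all sufficiently large $T$. There are a connected, non-bipartite, simple undirected graph on at most $T^{C_\varepsilon}$ vertices and a list of at most $T^{C_\varepsilon}$ hypotheses such that, for simple random walk,
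\[
\overline G_t\ge1-\varepsilon\qquad\text{whenever }\varepsilon T\le t\le T.
\]
In particular, $\E_\pi M_T\ge(1-2\varepsilon)T$. The walk has $\tau\le C_\varepsilon T\ln T$.
\end{theorem}

\begin{corollary}\label{cor:av}
The answer to Question~\ref{q:rev} is no. Moreover, for fixed $\varepsilon\in(0,1)$, the least horizon $T$ at which $\E_\pi M_T\le\varepsilon T$ is guaranteed for all reversible chains and all lists of length at most $N$ is $N^{\Theta(1)}$.
\end{corollary}
\begin{proof}
Simple random walk has $\pi_{\min}\ge|V|^{-2}$, so $\log(N/\pi_{\min})=O(\log T)$ in Theorem~\ref{thm:lower}. This gives the first claim. The same theorem, with parameter $(1-\varepsilon)/3$, rules out all horizons between some constant and $N^c$. The remaining bounded horizons are ruled out for large $N$ by independent uniform samples from a sufficiently large fixed set $V$, with all subsets of $V$ listed as error sets in order of decreasing size: every new state is then a mistake. Finally, $M_T<N$ always holds, so $T=\lceil N/\varepsilon\rceil$ suffices.
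\end{proof}

To prove Theorem~\ref{thm:lower}, we first reduce the design of a list to the design of a query algorithm. We then define the drift and give an algorithm that tracks it.

\subsection{From Group Tests to Hypothesis Lists}
A \emph{query} on an unknown set $S\subseteq V$ names a set $Q\subseteq V$ and is told whether $S\cap Q\ne\emptyset$. The \emph{transcript} of an algorithm is its string of answers. The next lemma encodes adaptive queries in a lexicographic optimum, a device that Krentel~\cite{krentel} used for NP oracles.

\begin{lemma}[Compilation]\label{lem:compile}
Suppose a deterministic algorithm halts after at most $q$ queries on every $S\subseteq V$. Then there is a list of at most $2^q$ hypotheses, with target identically zero, such that $J(S)=J(S')$ exactly when $S$ and $S'$ have the same transcript.
\end{lemma}
\begin{proof}
The transcripts that occur form a prefix-free set of at most $2^q$ strings. Order them lexicographically, with ``no'' before ``yes''. For a transcript $\sigma$, let $A_\sigma$ be the union of the queries answered ``no'', and take its indicator as the hypothesis.

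Suppose $S$ has transcript $\sigma$. Then $A_\sigma\cap S=\emptyset$. If $\sigma'<\sigma$, then at their first difference the same query is answered ``no'' in $\sigma'$ and ``yes'' in $\sigma$, so $A_{\sigma'}$ meets $S$. Hence $\sigma$ is the first transcript whose set avoids $S$. The transcript of $V$ has an empty set, so it is last and gives the target.
\end{proof}

By \eqref{eq:change}, the learner with this list errs whenever the algorithm's output on $S_t$ differs from its output on $S_{t-1}$. It is therefore enough to find the walker's position from $S_t$ with $O(\log T)$ queries.

\subsection{The Drift Pattern}
Fix $\delta\in(0,1/50]$, a horizon $T$, and an integer $m\ge2$. Choose an integer $\kappa=\kappa(\delta)\ge1$ with $\sum_{j\ge1}j^2(3/4)^{\kappa j}\le\delta/9$, and put
\begin{equation}\label{eq:param}
D=\lceil1/\delta\rceil,\qquad \Gamma=4T2^{-m}+20,\qquad R=\lceil12000\,\kappa\Gamma^2m/\delta\rceil .
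\end{equation}

Take a tree whose root $o$ has height $m$ and has $D$ children. Every other node of positive height has $8$ children, and the leaves have height $0$. The subtrees of the children of $o$ are called \emph{branches}. Write $h(u)$ for the height of $u$ and $u^+$ for its parent. Add a loop at $o$.

The vertices of our graph are the triples
\[
(u,i,z),\qquad u\text{ a node},\quad 1\le i\le2^{h(u)},\quad z\in\{0,1,2\}^R .
\]
Two triples $(u,i,z)$ and $(u',i',z')$ are adjacent if $uu'$ is a tree edge or the loop, and the \emph{tags} $z,z'$ differ in every coordinate. This graph is simple and has at most $D16^m3^R$ vertices.

Let $X_t=(B_t,I_t,Z_t)$ be its stationary simple random walk. Then $B$ is the walk on the tree with edge weights $\cw(u,u')=2^{h(u)+h(u')}$. Given $B$, the indices $I_t$ are independent and uniform. The tag coordinates $Z^1,\dots,Z^R$ are stationary simple random walks on a triangle, independent of each other and of $B$. The chain $B$ and the triangle walks are irreducible and aperiodic, so the graph is connected and non-bipartite.

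The weights are chosen so that $B$ reaches the root in about $2^m$ steps, while each node receives only a bounded expected number of visits in that time.

\begin{lemma}[Properties of the Drift]\label{lem:drift}
Let $t\le T$, and let $\nu_u$ be the number of $s\le t$ with $B_s=u$.
\begin{enumerate}
\item[(a)] $\E[\nu_u^2\mid B_t=v]\le2\Gamma^2$ for all nodes $u,v$.
\item[(b)] Let $\mathcal D_t$ be the event that $B_t$ lies in a branch that does not contain $B_1$. Then $\Prob(\mathcal D_t^c)\le\delta+4\cdot2^{-m}+2^{m+2}/t$.
\item[(c)] The absolute spectral gap of $X$ is at least $1/(2D2^m)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:drift}.

\subsection{Algorithm Design}
The walk $B_1,\dots,B_t$ crosses the edge $uu^+$ an odd number of times exactly when that edge separates $B_1$ from $B_t$. On $\mathcal D_t$, the odd edges in the branch of $B_t$ thus form a trail down to $B_t$. Locating an endpoint by boundary parities is familiar from fixed-point search~\cite{cd}. Here the crossings are not recorded in $S_t$, and the tags serve to recover them: tags at consecutive times differ in every coordinate, while other pairs of tags are likely to agree somewhere among a few coordinates.

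Reading whole tags at every level would cost order $m^2$ queries. Algorithm~\ref{alg} instead reads a few fresh coordinates for each parity and accepts a small constant probability of error. It corrects errors by backtracking, as in the noisy search of Feige \textit{et al.}~\cite{frpu}. Its queries are the sets
\[
Q(v,\rho,y)=\{(v,i,z):(z_{\rho+1},\dots,z_{\rho+w})=y\},\qquad y\in\{0,1,2\}^w,\quad w\ge0 .
\]

\begin{algorithm}[ht]
\caption{Locating the walker from the visited set $S$.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Procedure} \textsc{Search}$(a)$, for a child $a$ of the root
\STATE $p\gets a$; $\rho\gets0$ (the number of tag coordinates used so far)
\FOR{$6m$ rounds}
\STATE Call \textsc{Parity} on $p$ and then on each child of $p$.
\STATE If $p\ne a$ and the call on $p$ returned $0$, set $p\gets p^+$. Otherwise move $p$ to the first child whose call returned $1$, if there is one.
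\ENDFOR
\STATE \textbf{return} $p$
\STATE \textbf{Procedure} \textsc{Parity}$(u)$
\STATE For $w=0,1,2,\dots$ compute
$\mathcal L_w=\{(v,y):v\in\{u,u^+\},\ y\in\{0,1,2\}^w,\ S\cap Q(v,\rho,y)\ne\emptyset\}$,
stopping at the first $w$ with $w\ge\kappa|\mathcal L_w|$. Use two queries for $\mathcal L_0$, and obtain $\mathcal L_{w+1}$ by querying the three extensions of each element of $\mathcal L_w$.
\STATE $\rho\gets\rho+w$
\STATE \textbf{return} the parity of the number of pairs $(u,y),(u^+,y')\in\mathcal L_w$ such that $y$ and $y'$ differ in every coordinate
\end{algorithmic}
\end{algorithm}

A run of \textsc{Search} is aborted if it is about to make more than $R$ queries. Each query raises the largest coordinate used by at most one, so a run never needs more than the $R$ available coordinates.

\begin{proposition}[Tracking]\label{prop:track}
For $t\le T$, let $U_t$ be the event that $B_t\ne o$ and that \textsc{Search}, run on $S_t$ in the branch of $B_t$, returns $B_t$ without aborting. Then
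\[
\Prob(U_t^c)\le4\delta+5\cdot2^{-m}+2^{m+2}/t .
\]
\end{proposition}
The proof is in Appendix~\ref{app:track}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\delta=\varepsilon/50$ and $L=\lceil8/(\delta\varepsilon)\rceil$. Choose $m$ with $L2^m\le T<2L2^m$. Then $\Gamma\le8L+20$, so $R=O_\varepsilon(\log T)$ and $|V|\le T^{O_\varepsilon(1)}$. Apply Lemma~\ref{lem:compile} to the algorithm that runs \textsc{Search} in each of the $D$ branches. The list has $N\le2^{DR}\le T^{O_\varepsilon(1)}$.

On $U_{t-1}\cap U_t$, the nodes $B_{t-1}$ and $B_t$ are adjacent and neither is the root. They are therefore distinct and lie in the same branch. The search in that branch has different outputs on $S_{t-1}$ and $S_t$, so $J_{t-1}\ne J_t$ and the learner errs at time $t$.

For large $T$ and $\varepsilon T\le t\le T$, we have $5\cdot2^{-m}\le\delta$ and $2^{m+2}/(t-1)\le8/(\varepsilon L)\le\delta$. Proposition~\ref{prop:track} gives $\overline G_t\ge1-12\delta\ge1-\varepsilon$. Summing over these times gives the bound on $\E_\pi M_T$. The bound on $\tau$ follows from Lemma~\ref{lem:drift}(c), \eqref{eq:gap}, and $\pi_{\min}\ge|V|^{-2}$.
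\end{proof}

The example is computationally simple. Vertices and transcripts have $O_\varepsilon(\log T)$ bits, and each hypothesis is a disjunction of $O_\varepsilon(\log T)$ conjunctions. Running Algorithm~\ref{alg} finds the first consistent hypothesis in time $(1+|S|)\,\mathrm{polylog}\,T$.

\section{Tradeoff between Mixing Time and Mistakes}\label{sec:tradeoff}
Let $M^*(T,\tau,N)$ be the supremum of $\E_\pi M_T$ over reversible chains with uniform mixing time at most $\tau$ and lists of length at most $N$.

\begin{theorem}[Mixing--Mistake Tradeoff]\label{thm:tradeoff}
There are universal constants $c,C>0$ such that, for all $T,\tau,N\ge2$,
\[
c\min\Big\{T,\ N^c,\ \frac{\tau}{\ln\tau}\Big\}\le M^*(T,\tau,N)\le\min\big\{T,\ N,\ C\tau\ln^2N\ln^2T\big\}.
\]
The upper bound also holds without reversibility.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and $M_T\le\min\{T,N\}$. For the lower bound, let $C'\ge2$ be a constant for Theorem~\ref{thm:lower} with $\varepsilon=1/4$, and put $T'=\lfloor\min\{T,N^{1/C'},\tau/(C'\ln\tau)\}\rfloor$. If $T'$ is large, the example with horizon $T'$ is admissible and gives $T'/2$ mistakes. Otherwise the claim follows, for small $c$, from a one-state chain on which the learner errs once.
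\end{proof}

Thus, if $\tau=T^\theta$ with $0<\theta\le1$ and $N$ is a sufficiently large fixed power of $T$, the worst case is $T^{\theta+o(1)}$ mistakes. Reversibility does not improve the exponent.

\section{Conclusion}\label{sec:conclusion}
The guarantee of Aldous and Vazirani does not extend from monotone lists to general ones. On a stationary reversible walk, the Occam learner can err at nearly every step for a time exponential in the description length of the target. A mixing assumption restores a polylogarithmic dependence on $N$, at a cost linear in the mixing time. Our graphs have large degrees, and we do not know whether a linear number of mistakes is possible with bounded degree and polynomial size. We also leave open the best exponent in Corollary~\ref{cor:av}, and whether $\ln^2N$ can be replaced by $\ln N$ in Theorem~\ref{thm:upper}.

\appendices

\section{Proofs of Lemma~\ref{lem:info} and Theorem~\ref{thm:upper}}\label{app:upper}
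\begin{proof}[Proof of Lemma~\ref{lem:info}]
Let $\Phi(j,\xi)=\exp(\sum_ir_i(j))$ if no $H_i(j)$ occurs, and $\Phi(j,\xi)=0$ otherwise. Since $(1-r)e^r\le1$, successive conditioning gives $\E\Phi(j,\xi)\le1$ for each fixed $j$. Also $\Phi(K,\xi)=e^\Lambda$.

The Donsker--Varadhan inequality states that $\E_{\mathsf U}\ln\Phi\le D_{\rm KL}(\mathsf U\|\mathsf V)+\ln\E_{\mathsf V}\Phi$. Take $\mathsf U$ to be the joint law of $(K,\xi)$ and $\mathsf V$ the product of its marginals. This gives $\E\Lambda\le I(K;\xi)\le\ln N$. Finally, $\E e^\Lambda\le\sum_j\E\Phi(j,\xi)\le N$, and Markov's inequality gives the tail bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $b=\lceil\ln N\rceil$. Cut the path into blocks $Y_i=(X_{(i-1)\tau+1},\dots,X_{i\tau})$. Let $\F_i=\sigma(Y_1,\dots,Y_i)$, $K_i=J_{i\tau}$, and $E_i=\{K_{i+1}>K_i\}$. A block \emph{hits} $j$ if it contains a point of $A_j$. Define
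\[
\mu(j)=\Prob_\pi(Y_1\text{ hits }j),\qquad q_i(j)=\Prob(Y_{i+1}\text{ hits }j\mid\F_i).
\]
By \eqref{eq:mix}, for $i\ge0$ and $k\ge i+2$,
\begin{equation}\label{eq:far}
\tfrac12\mu(j)\le\Prob(Y_k\text{ hits }j\mid\F_i)\le\tfrac32\mu(j).
\end{equation}

\textit{Step 1: the stationary risk is small.} For $n\ge2$, apply Lemma~\ref{lem:info} with $K=K_n$, $\xi_i=(Y_{2i-1},Y_{2i})$, and $H_i(j)=\{Y_{2i}\text{ hits }j\}$, for $i\le\lfloor n/2\rfloor$. By \eqref{eq:far}, $\Lambda\ge n\mu(K_n)/6$. Hence, for every $\eta>0$,
\begin{equation}\label{eq:risk}
\E\mu(K_n)\le6b/n,\qquad\Prob(\mu(K_n)>\eta)\le e^{b-n\eta/6}.
\end{equation}

\textit{Step 2: bursts rarely start.} On $E_n\setminus E_{n-1}$, the block $Y_{n+1}$ hits $K_{n-1}$. So \eqref{eq:far} and \eqref{eq:risk} give
\begin{equation}\label{eq:start}
\Prob(E_n\setminus E_{n-1})\le9b/(n-1)\qquad(n\ge3).
\end{equation}

\textit{Step 3: bursts end quickly.} Put $W=16b$, $\eta=1/(24W)$, and $E_n^*=E_n\cap\{\mu(K_n)\le\eta\}$. We claim that
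\begin{equation}\label{eq:half}
\Prob(E_n^*\mid\F_{n-W})\le1/2\qquad(n>W).
\end{equation}
Fix $a$ with $n-W\le a<n$. Let $Y'$ agree with $Y$ through block $a$ and continue independently given $\F_a$. Mark its quantities with primes. By symmetry,
\[
\Prob(E_n^*\mid\F_a)^2\le2\,\Prob\big(E_n^*\cap(E_n^*)'\cap\{K_n\le K_n'\}\mid\F_a\big).
\]
On the event on the right, $K_n<K'_{n+1}$, so one of $Y'_1,\dots,Y'_{n+1}$ hits $K_n$. The first $a$ blocks do not, since they are shared with $Y$. Given all of $Y$, the probability that one of the other blocks does is at most $q_a(K_n)+\frac32W\mu(K_n)$, by \eqref{eq:far}. Therefore
\[
\Prob(E_n^*\mid\F_a)^2\le2\,\E[q_a(K_n)\mid\F_a]+3W\eta .
\]
Take expectations given $\F_{n-W}$, use Jensen's inequality on the left, and average over the $W$ values of $a$. Lemma~\ref{lem:info}, applied conditionally to the blocks $n-W+1,\dots,n$, gives $\sum_a\E[q_a(K_n)\mid\F_{n-W}]\le b$. Thus
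\[
\Prob(E_n^*\mid\F_{n-W})^2\le2b/W+3W\eta=1/4,
\]
which is \eqref{eq:half}.

\textit{Step 4: conclusion.} We show that
\begin{equation}\label{eq:block}
\Prob(E_n)\le15000\,b^2(\ln n)/n\qquad(n\ge3).
\end{equation}
We may assume $n\ge15000\,b^2\ln n$. Put $r=\lceil\log_2n\rceil$ and $s=r(W+1)$, so that $s\le51b\ln n\le n/2$.

If $E_n$ occurs, then either $E_i\setminus E_{i-1}$ occurs for some $i\in(n-s,n]$, or all of $E_{n-s},\dots,E_n$ occur. By \eqref{eq:start}, the first case has probability at most $18bs/n$.

For the second case, consider the indices $n_\ell=n-\ell(W+1)$ with $0\le\ell<r$. Since $E_i^*\in\F_{i+1}$, repeated use of \eqref{eq:half} shows that all the events $E^*_{n_\ell}$ occur with probability at most $2^{-r}\le1/n$. By \eqref{eq:risk}, each event $\{\mu(K_{n_\ell})>\eta\}$ has probability at most $\exp(b-n/(4608b))\le n^{-2}$. Altogether $\Prob(E_n)\le18bs/n+1/n+r/n^2$, which implies \eqref{eq:block}.

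A mistake at time $t>3\tau$ implies $E_n$ with $n=\lceil t/\tau\rceil-1\ge3$. This proves the first bound of the theorem, which is trivial for $t\le3\tau$. Summing it over $\tau<t\le T$ and adding $\tau$ proves the second.
\end{proof}

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
In this appendix, $\pi$ and $P$ refer to the tree walk $B$. Under $\E_v$ the walk starts at $v$ at time $0$, and $T_u$ is the hitting time of $u$. Let $\cw(u)=\sum_{u'}\cw(u,u')$ and $\cw_{\rm tot}=\sum_u\cw(u)$, so that $\pi(u)=\cw(u)/\cw_{\rm tot}$. We use two standard identities~\cite[Ch.~10]{lp}.
\begin{itemize}
\item If $\sigma>0$ is a stopping time of finite mean at which the walk started from $u$ is again at $u$, then the expected number of visits to $u$ in $[0,\sigma)$ is $\pi(u)\E_u\sigma$.
\item $\E_oT_u+\E_uT_o=\cw_{\rm tot}R_{\rm eff}(o,u)$, where on a tree $R_{\rm eff}(o,u)$ is the sum of the reciprocal weights along the path from $o$ to $u$.
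\end{itemize}

\begin{proof}
A leaf has weight $2$, a node of height $1\le h<m$ has weight $6\cdot4^h$, and $\cw(o)=(D/2+1)4^m$. Counting leaves gives $\cw_{\rm tot}\ge D8^m/4$. Summing over edges gives
\[
\cw_{\rm tot}=4^m+2\sum_{h<m}D8^{m-1-h}2^{2h+1}\le2D8^m .
\]
Every node has weight at most $D4^m$, so $\pi(u)\le4\cdot2^{-m}$ for all $u$.

From a height $1\le h<m$, the walk moves up with probability $1/3$. The mean time $e_h$ to go from height $h$ to height $h+1$ thus satisfies $e_0=1$ and $e_h=3+2e_{h-1}$. Hence $e_h=2^{h+2}-3$, and
\begin{equation}\label{eq:hit}
\max_v\E_vT_o\le2^{m+2}.
\end{equation}

(a) Let $\sigma$ be the first visit to $u$ at a time at least $T$. Going through the root gives $\E_u\sigma\le T+2^{m+2}+\cw_{\rm tot}R_{\rm eff}(o,u)$. For $u\ne o$ we have $R_{\rm eff}(o,u)\le\frac23\,4^{-h(u)}$, so $\cw(u)R_{\rm eff}(o,u)\le4$. The latter bound also holds for $u=o$. The expected number of visits to $u$ in $[0,T)$, starting from $u$, is therefore at most
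\[
4\cdot2^{-m}(T+2^{m+2})+4=\Gamma .
\]
By the strong Markov property, the same bound holds from every start. Counting ordered pairs of visits and conditioning on the earlier one bounds the second moment by $2\Gamma^2$. By stationarity and reversibility, given $B_t=v$ the sequence $B_t,B_{t-1},\dots,B_1$ is the walk started at $v$. This proves (a).

(b) We have $\Prob(B_t=o)\le4\cdot2^{-m}$. By \eqref{eq:hit} and Markov's inequality, $B_1,\dots,B_t$ avoid $o$ with probability at most $2^{m+2}/t$. Given the path up to a first visit to $o$ by time $t$, symmetry shows that $B_t$ lies in any specified branch with probability at most $1/D\le\delta$. Adding the three bounds proves (b).

(c) Let $\mathcal E(\varphi)=\langle\varphi,(I-P)\varphi\rangle_\pi$, and use norms in $L^2(\pi)$. Let $P_o$ be the restriction of $P$ to the nodes other than $o$. The row sums of the nonnegative matrix $(I-P_o)^{-1}$ are the numbers $\E_vT_o$. By \eqref{eq:hit}, its spectral radius is at most $2^{m+2}$. Since it is self-adjoint,
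\begin{equation}\label{eq:poincare}
\|\varphi-\varphi(o)\|^2\le2^{m+2}\mathcal E(\varphi)\qquad\text{for all }\varphi .
\end{equation}
So the second eigenvalue of $P$ is at most $1-2^{-m-2}$.

For the least eigenvalue, put $\psi(u)=(-1)^{h(u)}\varphi(u)$. The loop has weight $4^m$, so
\[
\langle\varphi,(I+P)\varphi\rangle_\pi=\mathcal E(\psi)+\frac{2\cdot4^m}{\cw_{\rm tot}}\,\psi(o)^2 .
\]
By \eqref{eq:poincare} and $D\ge4$,
\[
\|\varphi\|^2=\|\psi\|^2\le2^{m+3}\mathcal E(\psi)+2\psi(o)^2\le2D2^m\langle\varphi,(I+P)\varphi\rangle_\pi .
\]
Thus $B$ has absolute gap at least $1/(2D2^m)$. Adding the index $I_t$ adds only zero eigenvalues. Adding the tags multiplies eigenvalues by the numbers $(-1/2)^k$, with $k=0$ occurring once. The same bound therefore holds for $X$.
\end{proof}

\section{Proof of Proposition~\ref{prop:track}}\label{app:track}
Fix $t\le T$ and write $\mathbf B=(B_1,\dots,B_t)$ and $k_u=\nu_u+\nu_{u^+}$. For the analysis, extend the tags by infinitely many independent stationary triangle walks, and let \textsc{Search} run on $S_t$ without aborting. This run agrees with the actual one whenever it makes at most $R$ queries.

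\begin{lemma}[Parity Test]\label{lem:parity}
A call \textsc{Parity}$(u)$ makes at most $3\kappa(k_u+1)^2$ queries. Given $\mathbf B$ and the earlier history of the run, with probability at least $1-\delta/9$ it returns the parity of the number of crossings of $uu^+$ by $\mathbf B$.
\end{lemma}
\begin{proof}
Let $\mathcal I=\{s\le t:B_s\in\{u,u^+\}\}$ and $k=k_u=|\mathcal I|$. If $k=0$, the call returns $0$ after two queries. Suppose $k\ge1$. The set $\mathcal L_w$ is the image of $\mathcal I$ under
\begin{equation}\label{eq:sketch}
s\mapsto\big(B_s,(Z_s^{\rho+1},\dots,Z_s^{\rho+w})\big).
\end{equation}
Its size is nondecreasing in $w$ and lies between $1$ and $k$. At the stopping width, $w-1<\kappa|\mathcal L_{w-1}|\le\kappa|\mathcal L_w|\le w$. Hence $w=\kappa j$ with $j=|\mathcal L_w|\le k$, and the number of queries is at most $2+3\kappa k^2$.

The value of $\rho$ at the start of the call is a stopping time for the filtration $\sigma(\mathbf B,Z^1,\dots,Z^r)$, $r\ge0$, and the earlier history uses only coordinates up to $\rho$. Under our conditioning, the later coordinates are therefore independent stationary triangle walks. Such a walk takes equal values at times $s$ and $s'$ with probability $\frac13+\frac23(-\frac12)^{|s-s'|}$. So the values are equal with probability at most $1/2$ if $s\ne s'$, and differ with probability at most $3/4$ if $|s-s'|\ge2$.

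If the call stops with a given $j<k$, then two of the first $j+1$ elements of $\mathcal I$ have the same image at width $\kappa j$. This has probability at most $j^22^{-\kappa j}$.

If it stops with $j=k$, then \eqref{eq:sketch} is injective and every crossing is counted exactly once. The count is then wrong only if two nonconsecutive times in $\mathcal I$ have tags that differ in all $\kappa k$ coordinates. This has probability at most $k^2(3/4)^{\kappa k}$.

The total is at most $\sum_{j\ge1}j^2(3/4)^{\kappa j}\le\delta/9$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
Condition on a path $\mathbf B$ in $\mathcal D_t$. Let $v=B_t$, let $a$ be the top node of its branch, and let $p_0=a,p_1,\dots,p_{6m}$ be the positions of \textsc{Search}$(a)$. For $u$ in this branch, the edge $uu^+$ is crossed an odd number of times exactly when $u$ lies on the path $[a,v]$.

A round makes at most nine calls. By Lemma~\ref{lem:parity}, all of them are correct with conditional probability at least $1-\delta$. In that case the position moves one step toward $v$, or stays at $v$ if it is already there. In every case it moves by at most one step. We will use $1/20+20\delta\le1/2$.

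\textit{Step 1: the output is correct.} Let $\phi_j=20^{\operatorname{dist}(p_j,v)}\mathbf 1\{p_j\ne v\}$. The conditional mean of $\phi_{j+1}$ is at most $\phi_j/2$ if $p_j\ne v$, and at most $20\delta$ if $p_j=v$. Hence $\E[\phi_{6m}\mid\mathbf B]\le2^{-6m}20^m+40\delta$. Since $\phi_{6m}\ge20$ when $p_{6m}\ne v$,
\begin{equation}\label{eq:correct}
\Prob(p_{6m}\ne v\mid\mathbf B)\le2^{-m}+2\delta .
\end{equation}

\textit{Step 2: the search stays near $[a,v]$.} Fix $u\ne v$ in the branch. Let $y_j$ be the distance from $v$ to the node of the path $[v,u]$ nearest to $p_j$. Then $y_0=\operatorname{dist}(u,v)-\operatorname{dist}(u,[a,v])$. There are three cases.
\begin{itemize}
\item If $p_j\notin[v,u]$, then $y_{j+1}=y_j$.
\item If $p_j\in[v,u]\setminus\{v\}$, the conditional mean of $20^{y_{j+1}}$ is at most $20^{y_j}/2$.
\item If $p_j=v$, that mean is at most $1+20\delta\le20^{y_j}+1$.
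\end{itemize}
Let $n_u$ be the number of $j<6m$ with $p_j=u$. Summing the increments gives
\[
0\le20^{y_0}+6m-\tfrac12\,20^{\operatorname{dist}(u,v)}\,\E[n_u\mid\mathbf B].
\]
Therefore
\begin{equation}\label{eq:visits}
\E[n_u\mid\mathbf B]\le\omega_v(u):=2\cdot20^{-\operatorname{dist}(u,[a,v])}+12m\cdot20^{-\operatorname{dist}(u,v)} .
\end{equation}
This also holds for $u=v$, since $n_v\le6m$. Degrees in the branch are at most $9$, the path $[a,v]$ has at most $m$ nodes, and $\sum_{i\ge0}(9/20)^i\le2$. Summing over the branch thus gives $\sum_u\omega_v(u)\le28m$.

\textit{Step 3: the budget suffices.} By Lemma~\ref{lem:parity}, a round at $u$ makes at most
\[
\chi(u)=3\kappa\sum_{u'}(k_{u'}+1)^2
\]
queries, where $u'$ ranges over $u$ and its children. This bound is a function of $\mathbf B$. Now remove the conditioning on $\mathbf B$. Lemma~\ref{lem:drift}(a) gives
\[
\E[(k_{u'}+1)^2\mid B_t]\le3(4\Gamma^2+1)\le15\Gamma^2,
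\qquad\text{so}\qquad\E[\chi(u)\mid B_t]\le405\kappa\Gamma^2 .
\]
The weights in \eqref{eq:visits} depend on $\mathbf B$ only through $B_t$. Set $\omega_o=0$, and $\omega_v=0$ outside the branch of $v$. The total number $\mathsf q$ of queries then satisfies
\[
\E[\mathsf q\,\mathbf 1_{\mathcal D_t}]\le\E\sum_u\omega_{B_t}(u)\,\E[\chi(u)\mid B_t]\le28m\cdot405\kappa\Gamma^2\le\delta R,
\]
by \eqref{eq:param}. Hence $\Prob(\mathcal D_t\cap\{\mathsf q>R\})\le\delta$. Adding this bound, \eqref{eq:correct}, and Lemma~\ref{lem:drift}(b) proves the proposition.
\end{proof}

\end{document}
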